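# Over Polyhedra, the Hybrid Method Locates Efficient Solutions of Convex Polynomial Problems in Polynomial Time, while the $\epsilon$-constraint Method is PosSLP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit complexity of computing a point close to an exact efficient solution of a multi-objective problem with rational convex polynomial objectives over a linear matrix inequality (LMI). When the feasible set is a polyhedron, the hybrid method can be carried out in polynomial time, for any number of objectives and without a constraint qualification. For the $\epsilon$-constraint method, when the number of objectives is part of the input, the task is hard for PosSLP and for mean payoff games. This holds for convex quadratic objectives on the unit cube, under the Slater condition, and at every fixed accuracy below $1/2$ in the maximum norm. The proof rests on a new reduction: feasibility of convex quadratic inequalities with small integer coefficients is as hard as feasibility with coefficients given by arithmetic circuits. Over a general LMI with feasible set in the unit cube, and for SOS-convex objectives of fixed degree, both methods are polynomial-time equivalent to exact semidefinite feasibility.

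*Mathematics Subject Classification.* 90C29, 90C60, 90C22, 68Q17.

*Key words and phrases.* multi-objective optimization, scalarization, convex quadratic inequalities, linear matrix inequality, arithmetic circuits.

## 1. Introduction

Let $f_1,\dots,f_p$ be convex polynomials on $\mathbb R^n$, and let $F(x):=A_0+\sum_{i=1}^n x_iA_i$ with symmetric matrices $A_i$. All data are rational. This paper concerns the problem

$$(1.1)\qquad \operatorname{Min}_{\mathbb R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in K:=\{x: F(x)\succeq0\}.$$

Diagonal matrices $A_i$ give exactly the polyhedral feasible sets.

**Definition 1.1.** A point $\bar x\in K$ is an *efficient solution*, and $f(\bar x)$ is a *non-dominated point*, if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. To *locate* a nonempty set $S\subseteq\mathbb R^n$ *within* $\delta$ means to compute a rational $\tilde x$ such that $\|\tilde x-x\|_\infty\le\delta$ for some $x\in S$.

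Jiao, Lee, Ogata and Tanaka [11] treated (1.1) for SOS-convex objectives by two scalarizations. Given $z\in K$, the $\epsilon$-constraint method with $\epsilon=f(z)$ solves

$$(1.2)\qquad \min_{x\in K}\ f_j(x)\quad\text{s.t.}\quad f_k(x)\le f_k(z),\ \ k\ne j.$$

Their *$p$-step procedure* solves (1.2) for $j=1,\dots,p$, each time replacing $z$ by the solution just found. It ends at an efficient solution. The hybrid method fixes $\lambda\in\operatorname{int}\mathbb R^p_+$ and solves

$$(1.3)\qquad \min_{x\in K}\ \lambda^Tf(x)\quad\text{s.t.}\quad f_k(x)\le f_k(z),\ \ k=1,\dots,p,$$

whose optimal solutions are all efficient. Under closed cone constraint qualifications, [11] converts each scalar problem into one semidefinite program. It presents this as evidence of tractability and regards the two methods as closely alike. Relaxations for other polynomial data are studied in [14, 16].

An exact reformulation does not say whether an efficient solution can be located in polynomial time. A solver returns a point of nearly optimal value, which may be far from every optimal solution. The same distinction is known to be decisive for fixed point problems [9]. We show that it separates the two methods, unless PosSLP is solvable in polynomial time.

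Here PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. It captures polynomial time with exact rational arithmetic at unit cost [4], and no polynomial-time algorithm for it is known.

First, we consider the $\epsilon$-constraint method. We prove that linear and convex quadratic systems whose coefficients are given by circuits, and so may have exponentially many digits, reduce to convex quadratic systems with small integer coefficients (Theorem 3.2). In particular, exact convex quadratic feasibility is hard for PosSLP, mean payoff games and parity games. All these problems reduce to locating the solution set of (1.2) within any fixed $\delta<1/2$ (Theorem 3.4). The instances have convex quadratic objectives, an unbounded number $p$ of them, $K=[0,1]^n$, and a Slater point. The threshold is sharp, since the center of the cube achieves $\delta=1/2$.

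The closest earlier results need an LMI. Tarasov and Vyalyi [21] reduced the comparison of arithmetic circuits to semidefinite feasibility, and Bodirsky, Loho and Skomra [8] did so for stochastic games. In that setting, duality turns an upper bound on a number into a lower bound. The dual of a convex quadratically constrained program leaves the class, so we use a different device, which keeps all intermediate quantities on spheres. To our knowledge, neither PosSLP nor mean payoff games had been reduced to convex quadratic feasibility.

Second, we consider the hybrid method over a polyhedron. For any number of convex polynomial objectives of any degree, we decide in polynomial time whether an efficient solution exists. If one does, we locate the solution set of (1.3) within $\delta$, in time polynomial in the input length and $\log(1/\delta)$ (Theorem 3.7). The closest earlier result is due to Slot, Steurer and Wiedmer [20], who compute a point of nearly optimal value for one convex polynomial over a polyhedron. Our theorem also handles the nonlinear constraints of (1.3), which need not have a Slater point, and it controls the distance to an exact solution.

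Third, we show that polyhedrality cannot simply be dropped. Over a strictly feasible LMI with $K\subseteq[0,1]^n$, locating the efficient set of two linear objectives, by any method, is equivalent to exact semidefinite feasibility (Theorem 3.11).

Section 2 fixes the model of computation and quotes the tools we need. Section 3 proves the three results in the order above. Section 4 lists what remains open.

## 2. Preliminaries

We work in the Turing model. A polynomial is given by its nonzero terms, with coefficients in binary and exponents in unary. Convexity and SOS-convexity of input polynomials are promised, not tested. Recall that $f$ is *SOS-convex* if $\nabla^2f=HH^T$ for some polynomial matrix $H$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the Frobenius norm for matrices. Hardness and equivalence refer to polynomial-time Turing reductions.

A *circuit* of size $s$ is a sequence $v_0=1,v_1,\dots,v_s$ in which each later term is specified as the sum, difference or product of two earlier terms. Its values satisfy $|v_i|\le2^{2^s}$. PosSLP asks whether $v_s>0$.

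An *admissible power* is a number $2^e$ whose exponent $e\in\mathbb Z$ can be computed in binary in polynomial time. If $e\ge0$, repeated squaring gives a circuit of polynomial size for it.

We use two exact decision problems with rational input.

- **CQF:** given convex polynomials $g_i$ of degree at most two, is there an $x$ with $g_i(x)\le0$ for all $i$?
- **SDF:** is there an $x$ with $F(x)\succeq0$?

To define their succinct versions, consider the system

$$(2.1)\qquad Bx\le b,\qquad x_i^2\le x_j\ \ ((i,j)\in I),\qquad X(x)\succeq0.$$

The entries of $B$ and $b$ are integers given by circuits, and $X(x)$ is a symmetric matrix whose entries are variables.

- *Succinct SDF* asks whether (2.1) is feasible.
- *Succinct CQF* is the case in which the matrix constraint is absent.
- *Succinct LP* is the case in which, in addition, $I=\emptyset$.

With extra variables, any LMI with circuit coefficients takes the form (2.1). Likewise, any system $\|B_ix\|^2+b_i^Tx+c_i\le0$ with circuit coefficients is an instance of succinct CQF. So is any instance of CQF, after a rational diagonalization of its quadratic forms.

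Conversely, for $Q\succeq0$ and affine $\ell$, the inequality $x^TQx+\ell(x)\le0$ is equivalent to the LMI

$$(2.2)\qquad\begin{pmatrix}Q&Qx\\x^TQ&-\ell(x)\end{pmatrix}\succeq0 .$$

The first lemma follows from the coefficient bound for quantifier elimination [5, Theorem 14.16] and Cauchy's bounds for the roots of an integer polynomial.

**Lemma 2.1.** [5] *There is an absolute constant $c$ with the following property. Let $S\subseteq\mathbb R^N$ be defined by at most $\tau$ equations and inequalities of degree at most two, with integer coefficients of absolute value at most $2^\tau$. If $\omega=\inf\{x_1:x\in S\}$ is finite and nonzero, then*
$$2^{-\tau2^{cN}}\le|\omega|\le2^{\tau2^{cN}}.$$

The lemma also covers LMI constraints, since $X\succeq0$ means that $X=YY^T$ for some square matrix $Y$.

The next lemma consists of Hoffman's error bound and Cramer's rule.

**Lemma 2.2.** [19, Chapter 10] *Let $B$ be a rational matrix of encoding length $L$. There is $C=2^{\operatorname{poly}(L)}$ such that the following hold for every real $b$ with $P=\{x:Bx\le b\}\ne\emptyset$.*

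1. *$\operatorname{dist}(x,P)\le C\|(Bx-b)_+\|$ for every $x$.*
2. *A linear function that is bounded below on $P$ has a minimizer of norm at most $C\|b\|$.*

We use the ellipsoid method in the following form. The output of the cited algorithm is made exactly feasible by contracting it slightly toward the center of the given ball.

**Lemma 2.3.** [10, Theorem 4.3.13] *Let $S\subseteq[-R,R]^n$ be defined by rational convex polynomial inequalities. Suppose that we are given rational equations for $\operatorname{aff}S$, and a ball of $\operatorname{aff}S$ contained in $S$, with rational center and radius. For a rational convex polynomial $g$ and rational $\beta>0$, one can compute a rational $x\in S$ with $g(x)\le\min_Sg+\beta$, in time polynomial in the encoding length of these data.*

The last two lemmas are needed only in Section 3.3.

**Lemma 2.4.** [13] *Let $\Lambda$ be a linear functional on the polynomials of degree at most $2d$, with $\Lambda(1)=1$ and $\Lambda(q^2)\ge0$ whenever $\deg q\le d$. Then $\Lambda(g)\ge g(\Lambda(x_1),\dots,\Lambda(x_n))$ for every SOS-convex $g$ of degree at most $2d$.*

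**Lemma 2.5.** [17] *From a rational semidefinite program one can construct in polynomial time an extended dual semidefinite program satisfying weak duality. If the original optimal value is finite, then the extended dual has the same optimal value and attains it.*

## 3. Main results: the complexity of problem (1.1)

### 3.1. $\epsilon$-constraint method

An *averaging circuit* starts from $0$ and $1$ and uses the operations $(x+y)/2$, $(x-y)/2$ and $xy$. All of its values lie in $[-1,1]$. Repeated squaring from $1/2$ produces $2^{-e}$ with $O(\log(e+2))$ operations. We will use the following fact.

$(\ast)$ *If $v$ is computed by a circuit of size $s$, and $e\ge2^s$ is an integer, then one can construct an averaging circuit for $2^{-e}v$ in time polynomial in $s$ and $\log e$.*

To see this, compute $2^{-2^i}v_i$ by induction on $i$. Multiplying by powers of $1/2$, bring both arguments of the $i$th operation to the scale $2^{-2^{i-1}}$. Their product has scale $2^{-2^i}$. Their half-sum or half-difference has scale $2^{-2^{i-1}-1}\ge2^{-2^i}$, and can be scaled down. A final multiplication gives the scale $2^{-e}$.

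Put $\pi(x):=x/(1+x^2)$. The key step is that convex quadratic inequalities can determine the numbers $\pi(x)$ exactly.

**Lemma 3.1.** *Given an averaging circuit, one can construct in polynomial time convex polynomials $g_1,\dots,g_r$ on some $\mathbb R^N$, of degree at most two and with integer coefficients bounded by an absolute constant, such that:*

1. *the system $g_1\le0,\dots,g_r\le0$ has exactly one solution, and every $g_i$ vanishes there;*
2. *this solution lies in $[-1,1]^N$, and for each value $x$ of the circuit, a specified coordinate of it equals $\pi(x)$.*

*Proof.* We first describe one building block. Let $a$ be a vector of variables that earlier constraints force to equal $a^*$, where $\|a^*\|^2=\kappa\in\{1,2\}$. Let $\ell$ be an affine function, and let $q$ be a quadratic map with at most $16$ components. Suppose that
$$\ell(a^*)\ge\tfrac14\qquad\text{and}\qquad w^*:=q(a^*)/\ell(a^*)\ \text{ has norm }1 .$$
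Introduce a new vector of variables $w$. For each component $i$ and both signs, impose

$$(3.1)\qquad \pm64\big(\ell(a)w_i-q_i(a)\big)+\big(\|w\|^2-1\big)+M\big(\|a\|^2-\kappa\big)\le0 .$$

The $ww$-block of the Hessian of the left side is $2I$. The mixed block does not depend on $M$, and the $aa$-block is $2MI$ plus a fixed matrix. By the Schur complement criterion, the left side is convex in $(a,w)$ once the integer $M$ is large enough in terms of $\ell$ and $q$.

All left sides vanish at $(a^*,w^*)$. Conversely, if $(a^*,w)$ satisfies (3.1), then
$$16\|w-w^*\|_\infty\le1-\|w\|^2\le-2\langle w^*,w-w^*\rangle\le2\|w-w^*\|\le8\|w-w^*\|_\infty .$$
Hence $w=w^*$.

Now represent a number $x$ by the matrix
$$\Pi(x):=\frac1{1+x^2}\begin{pmatrix}1&x\\x&x^2\end{pmatrix},\qquad\|\Pi(x)\|=1 .$$
Fix the entries of $\Pi(0)$ and $\Pi(1)$ by pairs of linear inequalities. For each of the three operations $\circ$, there is a constant $2\times4$ matrix $T$, with entries in $\{0,\pm\frac12,1\}$, such that
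$$(1,x\circ y)^T=T\big((1,x)^T\otimes(1,y)^T\big).$$

Suppose that $\Pi(x)$ and $\Pi(y)$ are already forced. Apply the block with $a^*=(\Pi(x),\Pi(y))$, $\kappa=2$, $\ell=1$, and $q$ the Kronecker product. This forces $Y=\Pi(x)\otimes\Pi(y)$, which has norm $1$. If the two arguments are the same gate, we identify their variables, which preserves convexity.

Next,
$$TYT^T=\frac{1+(x\circ y)^2}{(1+x^2)(1+y^2)}\,\Pi(x\circ y).$$
The scalar factor is $\operatorname{tr}(TYT^T)$, and it is at least $1/4$ because $|x|,|y|\le1$. A second block, with $a=Y$, $\kappa=1$, $q(Y)=TYT^T$ and $\ell=\operatorname{tr}q$, therefore forces $\Pi(x\circ y)$.

Induction along the circuit proves both assertions, since $\pi(x)$ is an entry of $\Pi(x)$. Only four pairs $(\ell,q)$ occur, so $M$ is an absolute constant. $\square$

Lemma 3.1 supplies constants, but a convex system cannot multiply them by free variables. We get around this by working at a very small scale, where a ball is almost a half-space. Small scales are used for a related purpose in nonconvex constraint satisfaction [15].

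**Theorem 3.2.** *From an instance of (2.1), one can construct in polynomial time a system of convex quadratic inequalities, together with one matrix constraint of the form $X(\cdot)\succeq0$ if (2.1) has one, such that:*

1. *the new system is feasible if and only if (2.1) is;*
2. *its coefficients are integers of polynomial magnitude;*
3. *all of its solutions lie in a cube $[-1,1]^N$.*

*Consequently, succinct CQF is equivalent to CQF, and succinct SDF is equivalent to SDF.*

*Proof.* *Step 1: a gap.* By Lemma 2.1, there is an admissible power $R\ge2$ such that (2.1), if feasible, has a solution with $\|x\|\le R/2$. Let $\omega$ be the least $t\ge0$ for which the system

$$(3.2)\qquad\|x\|\le2R,\quad Bx\le b+t\mathbf 1,\quad x_i^2\le x_j+t\ \ ((i,j)\in I),\quad X(x)\succeq0$$

is feasible. It exists by compactness, as $x=0$ is feasible for large $t$. If (2.1) is infeasible, then $\omega>0$. By Lemma 2.1 again, there is an admissible power $\gamma\le1$ such that infeasibility of (2.1) implies $\omega>10R\gamma$. Set
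$$\mu:=\frac{\gamma}{2R^2},\qquad\sigma:=\frac{\mu^6\gamma}2 .$$

*Step 2: a system of balls.* Let $B_k$ denote the rows of $B$. Take variables $\xi\in\mathbb R^n$ and $\zeta_{ij}$ for $(i,j)\in I$. Impose $X(\xi)\succeq0$ and

$$(3.3)\qquad\begin{aligned}
&\|\xi\|^2\le\mu^6R^2,\qquad \zeta_{ij}^2\le\mu^4R^2,\\
&\|\xi\|^2+B_k\xi\le\mu^3(b_k+\gamma),\\
&\zeta_{ij}^2+\xi_i^2\pm(\mu\zeta_{ij}-\xi_i)\le\mu^3\gamma,\\
&\zeta_{ij}^2+\xi_j^2-\mu\xi_j\le\mu^4\gamma .
\end{aligned}$$

Suppose that $x$ solves (2.1) and $\|x\|\le R/2$. Put $\xi=\mu^3x$ and $\zeta_{ij}=\mu^2x_i$. The left sides in the last three lines are then at most
$$\mu^6R^2/4+\mu^3b_k,\qquad\mu^4R^2/2,\qquad\mu^6R^2/4,$$
respectively. Since $\mu R^2=\gamma/2$, every inequality of (3.3) holds with slack at least $\sigma$.

Conversely, suppose that $X(\xi)\succeq0$ and that each inequality of (3.3) is violated by at most $\sigma$. Put $x=\xi/\mu^3$ and $u_{ij}=\zeta_{ij}/\mu^2$. Dropping nonnegative squares gives
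$$\|x\|\le2R,\quad|u_{ij}|\le2R,\quad Bx\le b+2\gamma\mathbf 1,\quad|u_{ij}-x_i|\le2\gamma,\quad u_{ij}^2\le x_j+2\gamma .$$
Thus $x_i^2\le u_{ij}^2+8R\gamma\le x_j+10R\gamma$. So $x$ satisfies (3.2) with $t=10R\gamma$, and (2.1) is feasible.

*Step 3: removing the circuits.* Write $w=(\xi,\zeta)$. In each inequality of (3.3), every variable that occurs also occurs squared, with coefficient one. Completing squares puts the inequality in the form

$$(3.4)\qquad\|w_J-\alpha\|^2-\rho\le0,$$

where $w_J$ is a subvector of $w$. The number $\rho$ and the entries of $\alpha$ have the form $2^{-e}v$, with $e\ge0$ in binary and $v$ given by a circuit of polynomial size.

Let $H\ge1$ be an admissible power bounding all the numbers $\|\alpha\|$ and $|\rho|$. Choose an admissible power $\theta\le1$ so small that
$$\nu:=\theta^2H^3\le\frac{\sigma}{6H}$$
and that $(\ast)$ applies to all the numbers $\theta\alpha_k$ and $\theta^2\rho$. Build one averaging circuit that computes all of them.

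The new system consists of the system of Lemma 3.1 for this circuit, new variables $w'=(\xi',\zeta')$, the constraint $X(\xi')\succeq0$, and the inequalities

$$(3.5)\qquad\sum_{k\in J}\big(w'_k-\pi(\theta\alpha_k)\big)^2\le\pi(\theta^2\rho).$$

Here each $\pi(\cdot)$ stands for the variable that Lemma 3.1 forces to take that value. Hence (3.5) is jointly convex in all its variables, and assertion 2 holds.

Substitute $w'=\theta w$. Since $|\pi(t)-t|\le|t|^3$, inequality (3.5) becomes

$$(3.6)\qquad\|w_J-\alpha'\|^2-\rho'\le0,\qquad\text{where }\ \|\alpha'-\alpha\|\le\nu,\ \ |\rho'-\rho|\le\nu .$$

If $w$ satisfies either (3.4) or (3.6), then $w_J$ is within $\sqrt{H+1}\le2H$ of the corresponding center. At such a point, the two left sides differ by at most
$$4H\nu+\nu^2+\nu\le6H\nu\le\sigma.$$
The matrix constraint is unaffected by scaling. The two implications of Step 2 now give assertion 1.

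Every solution has $\|\xi\|\le2R\mu^3\le1$ and $|\zeta_{ij}|\le2R\mu^2\le1$, which gives assertion 3. The final statement follows, using (2.2) in the semidefinite case. $\square$

**Corollary 3.3.** *Succinct LP, PosSLP, mean payoff games and parity games reduce to CQF.*

*Proof.* By Theorem 3.2, it suffices to reduce the last three problems to succinct LP. An integer $v$ is positive exactly when $1\le x\le v$ is feasible.

Parity games reduce to mean payoff games [12], which are equivalent to the max-atom problem [7]. That problem asks for $y\in\mathbb Z^n$ satisfying given constraints $y_i\le\max(y_j,y_k)+c$, with integers $c$ in binary. We use the known exponentiation argument; see [3, 18].

Put $T=2^{n+1}$, and consider the system consisting of $x\ge\mathbf 1$ and the inequalities $x_i\le T^c(x_j+x_k)$. After negative powers are cleared, this is a succinct LP. A max-atom solution, shifted so that $y\ge0$, gives the solution $x_i=T^{y_i}$.

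Conversely, given a solution $x$, the numbers $y_i=\log_Tx_i$ satisfy
$$y_i\le\max(y_j,y_k)+c+\frac1{n+1}.$$
Choose $t\in[0,1)$ so that every $y_j+t$ has fractional part less than $n/(n+1)$. This is possible because the excluded values of $t$ have measure at most $n/(n+1)$. The integers $\lfloor y_i+t\rfloor$ then solve the max-atom system. $\square$

We now turn an exact feasibility question into a large displacement of the solutions of (1.2). The amplification uses the repeated squaring of Khachiyan's well-known example; see [17].

**Theorem 3.4.** *Fix a rational $\eta\in(0,1/8]$. From an instance of CQF or succinct CQF, one can construct in polynomial time a problem (1.1), a point $z\in K$ and an index $i_0$ with the following properties.*

1. *$K=[0,1]^n$, the objective $f_1$ is linear, and $f_2,\dots,f_p$ are convex of degree at most two.*
2. *The center $e$ of the cube satisfies $f_k(e)\le f_k(z)-\eta/2$ for all $k\ge2$.*
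3. *Every optimal solution $x$ of (1.2) with $j=1$ has $x_{i_0}>1-2\eta$ if the instance is feasible, and $x_{i_0}=0$ if it is infeasible.*

*Hence succinct CQF and all the problems in Corollary 3.3 reduce to locating the solution set of (1.2) within $1/2-\eta$. They also reduce to locating, within $1/2-\eta$, the set of possible outputs of the $p$-step procedure started at $z$.*

*Proof.* Apply Theorem 3.2, map $[-1,1]^N$ affinely onto $[0,1]^N$, and divide the constraints by a positive integer. We obtain convex quadratics $g_i$ with $|g_i|\le1/4$ on $[0,1]^N$, such that the instance is feasible exactly when
$$t^*:=\min_{w\in[0,1]^N}\max\{0,g_1(w),\dots,g_r(w)\}$$
is zero. By Lemma 2.1, we can choose positive integers $m$ and $l$, of polynomial magnitude, such that

$$(3.7)\qquad t^*>0\ \Rightarrow\ t^*\ge(1-\eta)^{2^m},\qquad\text{and}\qquad(1-\eta)^{2^l}<\eta^{2^m}.$$

Take variables $w$, $u_0,\dots,u_m$ and $v_0,\dots,v_l$, with all coordinates in $[0,1]$. Consider the problem

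$$(3.8)\qquad\begin{aligned}\min\ \ u_m+v_l\quad\text{s.t.}\quad&g_i(w)-u_m\le0&&(1\le i\le r),\\
&u_{i-1}^2-u_i\le0&&(1\le i\le m),\\
&v_{i-1}^2-v_i\le0&&(1\le i\le l),\\
&1-\eta-u_0-v_0\le0.\end{aligned}$$

Suppose that $t^*>0$. Every feasible point has $u_m\ge t^*$. The objective value $t^*$ is attained by taking a minimizing $w$, $v=0$, $u_m=t^*$, and $u_i=(1-\eta)^{2^i}$ for $i<m$. Thus every optimal solution has $v_l=0$, and therefore $v_0=0$.

Suppose that $t^*=0$. A minimizing $w$, with $u=0$ and $v_i=(1-\eta)^{2^i}$, is feasible. So every optimal solution satisfies
$$u_0^{2^m}\le u_m\le(1-\eta)^{2^l}<\eta^{2^m}.$$
It follows that $u_0<\eta$ and $v_0>1-2\eta$.

It remains to write (3.8) in the form (1.2). Each constraint function $h$ of (3.8) takes a value $-c_h\le-\eta$ at the center of the cube. For each $h$, add a variable $y_h\in[0,1]$ and an objective
$$f_h:=h+c_hy_h.$$
Put $f_1:=u_m+v_l$. Let $z$ have $y_h=1$ for all $h$, and all other coordinates equal to $1/2$.

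Then $f_h(z)=0$ and $f_h(e)=-c_h/2$, which proves assertion 2. Deleting the $y_h$ maps the feasible set of (1.2) onto that of (3.8) and preserves the objective. This proves assertion 3, with $x_{i_0}=v_0$.

A point within $1/2-\eta$ of an optimal solution has $i_0$th coordinate greater than $1/2-\eta$ exactly when the instance is feasible. Finally, no step of the $p$-step procedure increases any objective. Each of its outputs is therefore an optimal solution of its first subproblem. $\square$

*Remark 3.5.* Assertion 2 is the Slater condition [11, Assumption 3.3]. The semidefinite reformulation in [11] is thus exact for this subproblem, and its optimal *value* can be approximated in polynomial time by Lemma 2.3. The hardness concerns the position of a solution.

The theorem also applies to the Chebyshev scalarization. Evaluating the Lagrangian at the center shows that the multipliers of (3.8) sum to at most $1/\eta$. Hence the maximum of the convex quadratics $f_1$ and $f_1+(2/\eta)h$, taken over all constraints $h$, has the same minimizers on the cube as (3.8).

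### 3.2. Hybrid method

In this subsection $K=\{x:Bx\le b\}$, with $B$ and $b$ given in binary. Let $L$ be the input length, excluding the accuracy, and let $d\ge2$ bound the degrees. The letter $C$ denotes a number $2^{\operatorname{poly}(L)}$, where the polynomial is universal but may change from line to line.

For a polynomial $g$, let $G_g$ be the matrix that maps $h\in\mathbb R^n$ to the coefficient vector of the polynomial
$$w\mapsto(\nabla g(w)-\nabla g(0))^Th .$$
Only monomials that occur in $\nabla g$ need a row. So $G_g$ is rational and can be computed in polynomial time.

Let $R\ge1$. Evaluating this polynomial, and integrating it along a segment, gives

$$(3.9)\qquad\begin{aligned}|(\nabla g(x)-\nabla g(0))^Th|&\le CR^d\|G_gh\|&&\text{if }\|x\|_\infty\le R,\\
|g(x+h)-g(x)-\nabla g(0)^Th|&\le CR^d\|G_gh\|&&\text{if }\|x\|_\infty,\|x+h\|_\infty\le R.\end{aligned}$$

In particular, if $G_gh=0$, then $g(x+h)=g(x)+\nabla g(0)^Th$ and $\nabla g(x)^Th=\nabla g(0)^Th$ for all $x$.

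For convex $g$, the next lemma is a converse. Its quadratic term is related to [2, Lemma 5] and [20, Theorem 1.3]. Hölder error bounds for convex polynomials are studied in [22]. We need an estimate with a singly exponential constant that holds at every real base point in a box.

**Lemma 3.6.** *Let $g$ be a convex polynomial of the input, let $R\ge1$, and let $\|y\|_\infty\le R$. For $h\in\mathbb R^n$, put*
$$D=D_g(y,h):=g(y+h)-g(y)-\nabla g(y)^Th.$$
*Then $\|G_gh\|\le CR^d\big(D^{1/d}+D^{1/2}\big)$.*

*Proof.* The polynomial $q(s):=D_g(y,sh)=\sum_{k=2}^dq_ks^k$ is convex and nonnegative. Hence $0\le q\le D$ on $[0,1]$. Lagrange interpolation at $0,1/d,\dots,1$ gives
$$\sum_k|q_k|\le C_1D,\qquad C_1:=(d+1)(2d)^d.$$
Define $T>0$ by $1/T=(C_1D)^{1/2}+(C_1D)^{1/d}$. If $D=0$, let $T>0$ be arbitrary. In both cases $q(\pm T)\le1$.

The function $\varphi(x):=D_g(y,x-y)$ is convex and nonnegative. For $w\in[0,1]^n$,
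$$\pm\frac T2\nabla\varphi(w)^Th\le\varphi\Big(w\pm\frac T2h\Big)\le\frac12\varphi(2w-y)+\frac12\varphi(y\pm Th)\le CR^d .$$
Since $\nabla\varphi(w)-\nabla\varphi(0)=\nabla g(w)-\nabla g(0)$, the polynomial with coefficient vector $G_gh$ is bounded in absolute value by $CR^d/T$ on $[0,1]^n$. Interpolating in each variable gives $\|G_gh\|\le C_1^{\,n}CR^d/T$. If $D=0$, let $T\to\infty$. $\square$

**Theorem 3.7.** *Let $K$ be a rational polyhedron, possibly unbounded, and let $f_1,\dots,f_p$ be rational convex polynomials. Their number and degrees are part of the input. Let $z\in K$, $\lambda\in\operatorname{int}\mathbb R^p_+$ and $\delta\in(0,1)$ be rational. In time polynomial in $L$ and $\log(1/\delta)$, one can do the following.*

1. *Decide whether $z$ is efficient.*
2. *Decide whether (1.1) has an efficient solution. If it does, then (1.3) has an optimal solution.*
3. *In that case, compute a rational $\tilde x\in K$ with $f(\tilde x)\le f(z)$ that lies within $\delta$ of an optimal solution of (1.3), and hence of an efficient solution.*

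*Proof.* Write $G_j=G_{f_j}$, $D_j=D_{f_j}$ and $c_j=\nabla f_j(0)$. Let $G$ be the matrix obtained by stacking the $G_j$, and let $K(z)$ be the feasible set of (1.3).

*Step 1: existence and size of a solution.* Use linear programming to test the system

$$(3.10)\qquad Bh\le0,\quad Gh=0,\quad c_j^Th\le0\ \ (1\le j\le p),\quad\sum_j\lambda_jc_j^Th<0 .$$

If it has a solution $h$, then every $x\in K$ is dominated by $x+h\in K$. In that case there is no efficient solution.

Suppose that (3.10) has no solution. Farkas' lemma gives $\mu\ge0$, $y\ge0$ and $\nu$, of norm at most $C$, with
$$\sum_j(\lambda_j+\mu_j)c_j=-B^Ty-G^T\nu .$$
Let $x\in K(z)$ and $h=x-z$. Since $Bh\le b-Bz$, the first line of (3.9) yields
$$0\ge\sum_j(\lambda_j+\mu_j)\big(f_j(x)-f_j(z)\big)\ge\sum_j\lambda_jD_j(z,h)-C(1+\|Gh\|).$$
As $\lambda_j\ge1/C$, Lemma 3.6 now gives $\|Gh\|\le C(1+\|Gh\|)^{1/2}$. Thus $\|Gx\|\le C$ on $K(z)$.

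Write $x=x'+x''$, with $x''\in\ker G$ and $x'\perp\ker G$. Lemma 2.2 gives $\|x'\|\le C$. For fixed $x'$, optimizing (1.3) over $x''$ is the linear program
$$\min\ \sum_j\lambda_jc_j^Tx''\quad\text{s.t.}\quad Gx''=0,\quad Bx''\le b-Bx',\quad c_j^Tx''\le f_j(z)-f_j(x')\ \ (1\le j\le p).$$
It is feasible, and it is bounded below because (3.10) has no solution. By Lemma 2.2, it has a minimizer of norm at most $C$.

So every point of $K(z)$ can be replaced, without increasing $\lambda^Tf$, by a point of $K(z)\cap[-R,R]^n$, where $R=C$. By compactness, (1.3) has an optimal solution $x^*$ in this box. It is efficient because $\lambda>0$. This proves assertion 2. (Attainment, without a size bound, is known for convex polynomial programs that are bounded below [6].)

*Step 2: restoring the Slater condition.* We follow the reduction scheme of Abrams and Kerzner [1]. For $J\subseteq\{1,\dots,p\}$, put
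$$P_J:=\{x\in K:\ \nabla f_j(z)^T(x-z)\le0\ \text{ for all }j,\quad G_j(x-z)=0\ \text{ for }j\in J\}.$$
Convexity gives $K(z)\subseteq P_\emptyset$. Start with $J=\emptyset$. As long as there is $j\notin J$ such that $\nabla f_j(z)^T(x-z)$ vanishes identically on $P_J$, add this $j$ to $J$.

The inclusion $K(z)\subseteq P_J$ is preserved. Indeed, for such a $j$ and for $x\in K(z)$, we have $D_j(z,x-z)=f_j(x)-f_j(z)\le0$. Hence $G_j(x-z)=0$ by Lemma 3.6.

The process takes $O(p^2)$ linear programs of polynomial size. Let $P$ be the final polyhedron. For $j\in J$, the function $f_j$ equals $f_j(z)$ on $P$. Therefore
$$K(z)=\{x\in P:f_j(x)\le f_j(z)\ \text{ for }j\notin J\}.$$
If $J=\{1,\dots,p\}$, then $f$ is constant on $K(z)$. In this case $z$ is efficient and optimal for (1.3), and we output it.

Otherwise, for each $j\notin J$, linear programming gives a point $x^j\in P$ of polynomial size with $\nabla f_j(z)^T(x^j-z)<0$. Let $\bar x$ be the average of these points. For $s\in[0,1]$ and $j\notin J$,
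$$f_j(z+s(\bar x-z))-f_j(z)\le-s/C+Cs^2 .$$
Taking $s=1/(2C^2)$, and enlarging $C$, we obtain a rational $\hat x\in P$ of polynomial size with
$$f_j(\hat x)\le f_j(z)-1/C\qquad(j\notin J).$$
Thus $\hat x$ dominates $z$. This step did not use Step 1, so assertion 1 is proved.

*Step 3: a nearly optimal value.* Enlarge $R$ so that the box contains $\hat x$. By linear programming, compute the affine hull of $P\cap[-R,R]^n$, and a relative ball of radius $1/C$ inside this polytope. Contract the ball toward $\hat x$ by a factor $2^{-\operatorname{poly}(L)}$. Since the $f_j$ are $C$-Lipschitz on the box, the contracted ball lies in $K(z)$.

For any rational $\beta\in(0,1)$, Lemma 2.3 now gives a rational $\tilde x\in K(z)\cap[-R,R]^n$ with
$$\lambda^Tf(\tilde x)\le\lambda^Tf(x^*)+\beta .$$

*Step 4: from value to distance.* Put $h=\tilde x-x^*$. Optimality of $x^*$ gives $\nabla(\lambda^Tf)(x^*)^Th\ge0$, so $\sum_j\lambda_jD_j(x^*,h)\le\beta$. Because every $\lambda_j$ is at least $1/C$, Lemma 3.6 yields

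$$(3.11)\qquad\|Gh\|\le C\beta^{1/d}.$$

Consider the polyhedron
$$S:=\Big\{x\in K:\ G(x-x^*)=0,\ \ c_j^T(x-x^*)\le f_j(z)-f_j(x^*)\ \text{ for all }j,\ \ \sum_j\lambda_jc_j^T(x-x^*)\le0\Big\}.$$
It contains $x^*$, and by (3.9) it consists of optimal solutions of (1.3). Its right-hand side may be irrational, but its coefficient matrix is rational and of polynomial size.

By (3.9) and (3.11), $\tilde x$ violates each constraint of $S$ by at most $C\beta^{1/d}$. Lemma 2.2 therefore gives $\operatorname{dist}(\tilde x,S)\le C\beta^{1/d}$. Take for $\beta$ the largest power of two not exceeding $(\delta/C)^d$. Its encoding length is polynomial in $L$ and $\log(1/\delta)$, which proves assertion 3. $\square$

**Corollary 3.8.** *For convex quadratic objectives on a box, deciding whether a given rational point is efficient takes polynomial time. Deciding whether the zero vector is a non-dominated point is PosSLP-hard.*

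*Proof.* The first claim is part of Theorem 3.7. For the second, given a circuit for $v$, apply $(\ast)$ and Lemma 3.1 to $x=2^{-e}(v-1)$. Take the $g_i$ as objectives. Let $K$ be $[-1,1]^N$ with the coordinate for $\pi(x)$ restricted to $[0,1]$. By Lemma 3.1, zero is non-dominated exactly when the unique solution of $g\le0$ lies in $K$. This happens exactly when $v\ge1$. $\square$

*Remark 3.9.* The two methods part at (3.11). The hybrid objective controls every direction in which some constraint is curved, while the objective of (1.2) need not.

The exceptional case of [11, Theorem 3.11] fits this explanation. If $\nabla^2f_j$ is positive definite at some point, then $\ker G_j=\{0\}$. When $K$ is a polytope, Steps 2 and 3 apply to the minimization of $f_j$ over $K(z)$, and Lemmas 3.6 and 2.2 give $\|h\|\le C\beta^{1/d}$. So in that case the solution of (1.2) can be located in polynomial time.

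**Example 3.10.** Let $K=\mathbb R^3$, $z=0$, $\lambda=(1,1,1)$, and
$$f(x)=\big(x_1^2,\ \ x_1+x_2^2,\ \ x_2+(x_3-1)^2\big).$$
Step 2 adds the index $1$, which forces $x_1=0$, and then the index $2$, which forces $x_2=0$. What remains is to minimize $(x_3-1)^2$ on $[0,2]$. The solution is $(0,0,1)$.

At this point the gradient of $\lambda^Tf$ is $(1,1,0)$, while the active constraints have gradients $0$ and $(1,0,0)$. No Lagrange multipliers exist, so the closed cone condition [11, Assumption 3.15] fails. Theorem 3.7 still applies.

### 3.3. General LMI constraints

Over a general LMI, the difference between the two methods disappears.

**Theorem 3.11.** *Fix an integer $d\ge1$ and a rational $\eta\in(0,1/8]$. The following problems are polynomial-time equivalent. In (c), (d) and (e), it is promised that $K\subseteq[0,1]^n$.*

- *(a) SDF.*
- *(b) Succinct SDF.*
- *(c) Given two linear objectives and an LMI with $F(e)\succeq\eta I$ at the center $e$ of the cube, locate the efficient set within $1/2-\eta$.*
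- *(d) Given SOS-convex objectives of degree at most $2d$, an LMI, and rational $z\in K$, $\lambda>0$ and $\delta>0$, locate the solution set of (1.3) within $\delta$.*
- *(e) The same task as in (d), for (1.2).*

*Proof.* Problems (a) and (b) are equivalent by Theorem 3.2.

To reduce (a) to (c), use Theorem 3.2, (2.2) and rescaling. We obtain an affine symmetric matrix $M(w)$, of spectral norm at most $1/4$ on $[0,1]^N$, such that the instance is feasible exactly when
$$t^*:=\min\{t\ge0:\ M(w)+tI\succeq0,\ w\in[0,1]^N\}$$
is zero. Choose $m$ and $l$ as in (3.7). In (3.8), replace the first line of constraints by $M(w)+u_mI\succeq0$. The analysis of the optimal solutions is unchanged.

Add a variable $y\in[0,1]$, and write all constraints as one block diagonal LMI. For each constraint $u_{i-1}^2\le u_i$, use the block
$$\begin{pmatrix}u_i&u_{i-1}\\u_{i-1}&1\end{pmatrix},$$
and do likewise for the $v_i$. At the center, these blocks have least eigenvalue $(3-\sqrt5)/4>1/8$. All other blocks have least eigenvalue at least $\eta$.

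Take $f_1=u_m+v_l+y$ and $f_2=-y$. Efficient solutions exist by compactness, and each of them minimizes $u_m+v_l$. As in Theorem 3.4, the coordinate $v_0$ then decides the instance.

Problem (c) reduces to (d) with $z=e$ and $\lambda=(1,1)$. It reduces to (e) with $z=e$, $j=1$, and the objectives $(f_1+f_2,0)$.

It remains to reduce (d) and (e) to (a). We use the moment programs of [11]. Their variable is a functional $\Lambda$ as in Lemma 2.4. Each $f_k(x)$ is replaced by $\Lambda(f_k)$, and the LMI is imposed on $x_\Lambda:=(\Lambda(x_1),\dots,\Lambda(x_n))$. For fixed $d$, this is a semidefinite program of polynomial size.

Evaluation at a feasible point $x$ is a feasible functional with the same objective value. Conversely, by Lemma 2.4, a feasible $\Lambda$ gives a feasible $x_\Lambda$ with no larger objective value. The scalar problem attains its minimum by compactness. Hence its optimal solutions are exactly the points $x_\Lambda$ with $\Lambda$ optimal. No constraint qualification is needed for this.

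Now adjoin the constraints of the extended dual from Lemma 2.5, and require the two objective values to agree. This expresses the solution set as the projection of an LMI of polynomial size. Start from $[0,1]^n$ and bisect each coordinate $O(1+\log_+(1/\delta))$ times, using the SDF oracle to keep a box that meets the solution set. The center of the final box locates that set within $\delta$. $\square$

## 4. Conclusions

Over a polyhedron, the hybrid method improves any rational feasible point to within $\delta$ of an exact efficient solution in polynomial time, provided that efficient solutions exist. It needs neither SOS-convexity nor a constraint qualification. A polynomial-time algorithm for locating the solutions of the $\epsilon$-constraint problem, even for convex quadratics on a cube and at constant accuracy, would decide linear programs whose coefficients are given by arithmetic circuits. Over a general LMI with feasible set in the unit cube, both tasks have the complexity of exact semidefinite feasibility when the objectives are SOS-convex of fixed degree.

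Our lower bounds are reductions. They do not establish NP-hardness or an unconditional superpolynomial bound, and Theorem 3.4 needs an unbounded number of objectives. They place the quadratic $\epsilon$-constraint problem on a cube between CQF and SDF. We do not know whether it reduces back to CQF, or whether SDF itself does.
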